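# Singular Controls for Tumor Anti-Angiogenesis: A Proof by Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anti-angiogenic therapy attacks the vasculature that feeds a tumor. For Gompertzian tumor growth and general endothelial dynamics, Ledzewicz and Schättler determined the singular controls of the associated optimal control problem by Lie-algebraic computations. We give an elementary proof of their theorem that uses no result from control theory except the Maximum Principle. In logarithmic variables, the Legendre-Clebsch condition is a convexity condition and the singular curve is a tangency condition. Local minimality of the dose then follows, away from the diagonal where tumor volume equals carrying capacity, because a convex function lies above its tangents. At the diagonal we prove minimality for short arcs of fixed duration, and show that the duration cannot in general be left free.

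## 1 Introduction

A solid tumor can keep growing only if it recruits blood vessels. Angiogenic inhibitors interfere with this recruitment by acting on the endothelial cells that line the vessels. When the supply of inhibitor is limited, its timing becomes an optimal control problem. The underlying model is due to Hahnfeldt et al. [4], with variants by d'Onofrio and Gandolfi [1] and by Ergun, Camphausen and Wein [2].

Ledzewicz and Schättler [6, Theorem 1] describe the singular controls for a class of systems containing all three models. Their proof combines a lemma on the multipliers, stated there without proof, a formula for differentiating along extremals, two Lie brackets and a linear dependence argument in $\mathbb R^3$. Local optimality is inferred from the strengthened Legendre-Clebsch condition, as a matter of general theory. The later treatments known to us, such as [7, 10], also work with brackets.

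Here the multipliers, the singular curve and the singular control are all read off from two scalar adjoint equations. This makes the multiplier lemma and the iterated brackets unnecessary. Direct inequalities for the dose replace the appeal to general theory. They apply to singular arcs along which the strengthened Legendre-Clebsch condition holds: with free duration if the arc avoids the diagonal, and with fixed, short duration in all cases.

The tools are classical. Logarithmic variables were used for anti-angiogenic models by Świerniak [11]. Eliminating a linearly entering control from the cost is the idea behind Miele's method [8]. Bounding a cost below by an exact differential goes back to Weierstrass and Hilbert, and in control theory to Krotov [5]. The estimate on short intervals is the usual argument from the Legendre condition [3]. Our contribution is to observe that they combine into a direct proof for the whole class of models.

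## 2 Mathematical Models for Anti-Angiogenic Therapy

Let $p$ be the tumor volume, $q$ the endothelial volume, $u$ the dose rate and $y$ the accumulated dose. The dynamics is

$$\dot p=-\xi p\ln(p/q),\qquad \dot q=-\mu q+\Delta(p,q)-Guq,\qquad \dot y=u. \tag{1}$$

Here $\xi,G>0$, $\mu\ge0$, and $\Delta=S-I$, stimulation minus inhibition, is any smooth function on $\{p,q>0\}$. As in [6], solutions are assumed to stay in this quadrant. We abbreviate (1) as $\dot z=f(z)+ug(z)$.

**[OC]** Given $p(0)$, $q(0)$ and $y(0)=0$, choose a time $T$ and a measurable $u:[0,T]\to[0,a]$ with $y(T)\le A$ so that $p(T)$ is least.

Put

$$x=\ln p,\qquad v=\ln q,\qquad F(x,v)=\frac{\Delta(p,q)}{q}-\mu .$$

Then (1) becomes

$$\dot x=\xi(v-x),\qquad \dot v=F(x,v)-Gu,\qquad \dot y=u. \tag{2}$$

The theorem of [6] is phrased with the operator $\mathcal Lh=q\,\partial_qh-h$. Since $\partial_v(h/q)=(\mathcal Lh)/q$,

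$$F_v=\frac{\mathcal L\Delta}{q},\qquad F_{vv}=\frac{\mathcal L^2\Delta}{q}. \tag{3}$$

## 3 General Properties of Optimal Solutions

As in [6], the initial condition is assumed to be well-posed, so that the optimal time $T$ is positive. Let $\lambda_1,\lambda_2,\lambda_3$ be the multipliers of $p,q,y$. Those of $x,v$ are $\psi_1=p\lambda_1$ and $\psi_2=q\lambda_2$. The Hamiltonian and the switching function are

$$H=\xi\psi_1(v-x)+\psi_2F+\Phi u,\qquad \Phi=\lambda_3-G\psi_2 .$$

**Maximum Principle** [9]. *For an optimal control $u_*$ there are constants $\lambda_0\ge0$ and $\lambda_3$, and absolutely continuous functions $\psi_1,\psi_2$, not all zero, such that*

$$\dot\psi_1=\xi\psi_1-\psi_2F_x,\qquad \dot\psi_2=-\xi\psi_1-\psi_2F_v, \tag{4}$$

*with $\lambda_1(T)=\lambda_0$ and $\lambda_2(T)=0$. The minimum of $H$ over $u\in[0,a]$ is $0$ at all times, and $u_*$ attains it almost everywhere.*

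The usual sign condition $\lambda_3\ge0$ also holds. Otherwise the minimum condition at $T$ would give $\lambda_0\dot p(T)=-a\lambda_3>0$, and stopping earlier would lower $p$.

A control is *singular* on an open interval if $\Phi\equiv0$ there. It has *order 1* if the coefficient of $u$ in $\ddot\Phi$ is nonzero. It satisfies the *strengthened Legendre-Clebsch condition* if this coefficient is negative. A *singular arc* is a solution of (2) that carries a nonzero multiplier satisfying (4) and $\Phi=H=0$. The arc is *admissible* where its control lies in $[0,a]$.

## 4 Analysis of Singular Controls

In [6], an arc is called locally minimizing once it satisfies the strengthened Legendre-Clebsch condition; no class of competitors is specified. We prove that condition and also an explicit minimizing property. In [OC], a piece of trajectory between two given points $(p,q)$ affects the rest of the treatment only through its *dose* $\int u\,dt$, so this is the quantity to compare. Below, endpoints and neighborhoods refer to the $(p,q)$-plane.

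**Theorem 1.** *Let $u_*$ be optimal for [OC], or more generally satisfy the Maximum Principle with $\lambda_3\ge0$. Suppose that $u_*$ is singular on $(\alpha,\beta)$.*

**(a)** *We have $\lambda_3>0$, and $\lambda_2>0$ on $[\alpha,\beta]$.*

**(b)** *On $(\alpha,\beta)$ the trajectory lies in the locus $\mathcal S$ where $f$ and $[f,g]$ are linearly dependent, which is given by*

$$\Delta+(\mathcal L\Delta)\ln(p/q)-\mu q=0. \tag{5}$$

*If $\mathcal L^2\Delta>0$ along it, then $u_*$ has order 1, satisfies the strengthened Legendre-Clebsch condition, and equals almost everywhere*

$$u_{\rm sin}=\frac1G\left(F+\xi\,\frac{(v-x)F_{xv}-F_x-F_v}{F_{vv}}\right). \tag{6}$$

**(c)** *Through every point of $\mathcal S_+=\mathcal S\cap\{\mathcal L^2\Delta>0\}$, the feedback (6) generates a singular arc in $\mathcal S_+$. It is admissible exactly where $0\le u_{\rm sin}\le a$.*

**(d)** *These arcs are locally minimizing:*

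1. *A compact piece on which $p\ne q$ has a neighborhood in which every other trajectory with the same endpoints, of any duration, has a strictly larger dose.*
2. *Near any point of $\mathcal S_+$, including points with $p=q$, the same holds for all sufficiently short pieces, among trajectories of the same duration.*

**Proof.** **(a)** On $[\alpha,\beta]$ the function $\psi_2=\lambda_3/G$ is constant, so the second equation in (4) gives

$$\xi\psi_1=-\psi_2F_v. \tag{7}$$

If $\lambda_3=0$, then $\psi_1=\psi_2=0$ there, and hence on $[0,T]$, because (4) is linear and homogeneous. Then $\lambda_0=\lambda_1(T)=0$ too, a contradiction. So $\lambda_3>0$, and $\lambda_2=\lambda_3/(Gq)>0$ on $[\alpha,\beta]$.

**(b)** Substituting (7) into $H=0$ and into the first equation in (4) gives

$$F=(v-x)F_v, \tag{8}$$

$$\frac{d}{dt}F_v=\xi(F_x+F_v). \tag{9}$$

By (3), equation (8) is (5). In the coordinates (2), the field $g=(0,-G,1)$ is constant and $f=(\xi(v-x),F,0)$. Thus $[f,g]=G\,\partial_vf=G(\xi,F_v,0)$, and (8) says exactly that $f$ and $[f,g]$ are dependent.

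When $\dot\Phi=G(\xi\psi_1+\psi_2F_v)$ is differentiated, $u$ enters only through $\dot v$. Its coefficient is

$$-G^2\psi_2F_{vv}=-G^2\lambda_2\,\mathcal L^2\Delta,$$

which is negative if $\mathcal L^2\Delta>0$. In that case we can expand (9) using (2) and solve for $u$, which gives (6).

**(c)** The feedback (6) is smooth where $F_{vv}>0$, and its trajectories satisfy (9). Along them

$$\frac d{dt}\big(F-(v-x)F_v\big)=(v-x)\Big(\xi(F_x+F_v)-\frac d{dt}F_v\Big)=0,$$

so (8) persists if it holds initially. By (8) and (9), the multiplier $(\psi_1,\psi_2,\lambda_3)=(-F_v/\xi,\,1,\,G)$ satisfies (4) and $\Phi=H=0$. The arc is therefore singular, with control $u_{\rm sin}$.

**(d1)** Since $\dot x=\xi(v-x)\neq0$, the piece, slightly prolonged at both ends, is a graph $v=s(x)$. Choose a tube $|v-s(x)|<\varepsilon$ in which $F_{vv}>0$, and put $m(x)=F_v(x,s(x))$. By (8), the tangent to $F(x,\cdot)$ at $s(x)$ is the line $v\mapsto m(x)(v-x)$. Strict convexity gives

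$$F(x,v)\ge m(x)(v-x)$$

in the tube, with equality exactly on the graph. By (2), every trajectory in the tube from $(x_0,v_0)$ to $(x_1,v_1)$ therefore satisfies

$$G\int u\,dt=\int (F-\dot v)\,dt\ \ge\ \frac1\xi\int_{x_0}^{x_1}m(x)\,dx-(v_1-v_0). \tag{10}$$

The right side depends only on the endpoints. Equality holds exactly when the trajectory stays on the graph. It then solves $\dot x=\xi(s(x)-x)$, so it is the given piece.

**(d2)** Put $\Lambda(x,w)=F(x,x+w/\xi)$, so that $Gu=\Lambda(x,\dot x)-\dot v$ along every trajectory. Equation (9) reads $\frac d{dt}\Lambda_w=\Lambda_x$, and $\Lambda_{ww}=F_{vv}/\xi^2$.

Fix a closed disc in the $(x,v)$-plane, centered at the given point, on which $F_{vv}>0$. In this disc, take a singular piece $(x_*,v_*)$ and a trajectory $(x,v)$ with the same endpoints, both defined on $[0,\ell]$. Put $e=x-x_*$. Taylor's formula, with the mixed term absorbed into the squares, gives constants $c,C>0$, depending only on the disc, such that

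$$\Lambda(x,\dot x)-\Lambda(x_*,\dot x_*)\ \ge\ \Lambda_xe+\Lambda_w\dot e+c\,\dot e^2-Ce^2 .$$

The derivatives of $\Lambda$ are evaluated on the singular piece, so the linear terms equal $\frac d{dt}(\Lambda_we)$ and integrate to zero. Also $\int e^2\le\ell^2\int\dot e^2$, by $e(0)=0$ and the Cauchy-Schwarz inequality. The dose of $(x,v)$ thus exceeds the singular dose by at least

$$\frac{c-C\ell^2}{G}\int_0^\ell\dot e^2\,dt.$$

For $\ell^2<c/C$ this is positive unless $x\equiv x_*$, in which case $v\equiv v_*$ as well. ∎

**Remark.** If $\mathcal L\Delta<0$, as in models (A) and (C) below, then $m<0$ and (10) also bounds the tumor volume. A trajectory in the tube that starts where the singular piece starts, uses no larger dose and ends with no larger $q$, cannot end with smaller $p$.

We now apply the theorem to the three models treated in [6], with $b>\mu$ and $d>0$.

**(A)** For the model of Hahnfeldt et al. [4], $F=be^{x-v}-de^{2x/3}-\mu$. With $r=p/q$ we have $F_{vv}=-F_v=br>0$. Equations (8) and (6) become

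$$br(1-\ln r)=\mu+dp^{2/3},\qquad Gu_{\rm sin}=\Big(\frac\xi3+br\Big)\ln r+\frac{2\xi}3\Big(1-\frac\mu{br}\Big),$$

in agreement with [6].

This model also shows that the duration cannot be left free in (d2). The curve $\mathcal S_+$ meets the diagonal at $p=q=((b-\mu)/d)^{3/2}$. At that point

$$\Lambda_x=-\tfrac23(b-\mu)<0,\qquad u_{\rm sin}=\frac{2\xi(b-\mu)}{3bG}>0,\qquad \dot x=0,\qquad \ddot x=-\xi Gu_{\rm sin}<0 .$$

Suppose $u_{\rm sin}<a$ there, as it is for the parameters in [6]. Since $x$ has a strict local maximum, there are arbitrarily short admissible singular pieces through this point of the form $x=x_0+h(t)$, with $h(0)=h(\ell)=0$ and $h>0$ on $(0,\ell)$. For $\kappa$ near 1, set

$$x_\kappa(t)=x_0+\kappa h(t/\kappa),\qquad v_\kappa=x_\kappa+\dot x_\kappa/\xi,\qquad 0\le t\le\kappa\ell .$$

These trajectories have the same endpoints, and their controls $(F-\dot v_\kappa)/G$ lie in $(0,a)$ by continuity. Up to an additive constant, $G$ times their dose is

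$$D(\kappa)=\kappa\int_0^\ell\Lambda(x_0+\kappa h,\dot h)\,dt .$$

For a short piece, $D''(1)=\int_0^\ell h\,(2\Lambda_x+h\Lambda_{xx})\,dt<0$. So $\kappa=1$ is not a local minimum, although the strengthened Legendre-Clebsch condition holds.

**(B)** For the model of d'Onofrio and Gandolfi [1], $F=b-de^{2x/3}-\mu$. Here $F_v\equiv0$ and $F_x<0$. This contradicts (9), which was derived without any assumption on $F_{vv}$, so there are no singular controls.

**(C)** For the model of Ergun, Camphausen and Wein [2], $F=be^{-v/3}-de^{v/3}-\mu$. Thus $F_{vv}>0$ exactly when $q<(b/d)^{3/2}$. Equation (8) reads $x=v-F/F_v$, that is,

$$p=q\exp\left(3\,\frac{b-dq^{2/3}-\mu q^{1/3}}{b+dq^{2/3}}\right).$$

## 5 Conclusion

The singular arcs of [OC] are governed by the net growth rate $F$ of the endothelial cells, viewed as a function of $\ln q$. The singular curve consists of the points at which the tangent to this function vanishes at $\ln p$. Positivity of the second derivative gives both the strengthened Legendre-Clebsch condition and local minimality of the dose, with short and fixed duration at the diagonal. As with the theorem of [6], the result is local: global optimality for [OC] also requires an analysis of how singular and bang arcs are joined.

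## References

[1] A. d'Onofrio and A. Gandolfi, Tumour eradication by antiangiogenic therapy: analysis and extensions of the model by Hahnfeldt et al. (1999), *Math. Biosci.* 191 (2004), 159–184.

[2] A. Ergun, K. Camphausen and L. M. Wein, Optimal scheduling of radiotherapy and angiogenic inhibitors, *Bull. Math. Biol.* 65 (2003), 407–424.

[3] I. M. Gelfand and S. V. Fomin, *Calculus of Variations*, Prentice-Hall, 1963.

[4] P. Hahnfeldt, D. Panigrahy, J. Folkman and L. Hlatky, Tumor development under angiogenic signaling: a dynamical theory of tumor growth, treatment response, and postvascular dormancy, *Cancer Res.* 59 (1999), 4770–4775.

[5] V. F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, 1996.

[6] U. Ledzewicz and H. Schättler, Singular controls in systems describing tumor anti-angiogenesis, WSEAS conference proceedings, 2006. (This is the source paper. The copy used lacks its title and authors, so these details are from memory.)

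[7] U. Ledzewicz and H. Schättler, Singular controls and chattering arcs in optimal control problems arising in biomedicine, *Control Cybernet.* 38 (2009), no. 4B.

[8] A. Miele, Extremization of linear integrals by Green's theorem, in *Optimization Techniques* (G. Leitmann, ed.), Academic Press, 1962.

[9] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.

[10] H. Schättler and U. Ledzewicz, *Optimal Control for Mathematical Models of Cancer Therapies*, Springer, 2015.

[11] A. Świerniak, Direct and indirect control of cancer populations, *Bull. Pol. Acad. Sci. Tech. Sci.* 56 (2008), no. 4.
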